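\documentclass[11pt,leqno]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{note*}{Note}
\numberwithin{equation}{section}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\Var}{\operatorname{Var}}
\usepackage{hyperref}

\begin{document}
\small

\title{\bf A short proof of the maximal perimeter bound for isotropic log-concave probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
Let $\mu$ be an isotropic log-concave probability measure on $\mathbb{R}^n$ and let $\Gamma(\mu)$ be the supremum of the $\mu$-perimeters of convex bodies. Brazitikos, Giannopoulos, Hmadi and Tziotziou proved that $\Gamma(\mu)\ls Cn^{3/2}$, and Eskenazis, Giannopoulos and Tziotziou improved this to $Cn$. We give an elementary proof of both results in the explicit form $\Gamma(\mu)\ls 2n$. The proof consists in shrinking a convex body towards its barycenter with respect to $\mu$. Isotropy is used only through the classical bound for the densities of one-dimensional marginals.
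\end{abstract}

\section{Introduction}\label{section:1}

The purpose of this note is to give a short proof that, with respect to an isotropic log-concave probability measure on $\mathbb{R}^n$, no convex body has perimeter larger than $2n$.

Write $B_2^n$ for the Euclidean unit ball. Given a probability measure $\mu$ on $\mathbb{R}^n$, the $\mu$-perimeter of a convex body $A$ and the maximal perimeter constant of $\mu$ are
$$\mu^+(\partial A)=\liminf_{\epsilon\to0^+}\frac{\mu\big((A+\epsilon B_2^n)\setminus A\big)}{\epsilon}
\qquad\text{and}\qquad \Gamma(\mu)=\sup_A\mu^+(\partial A),$$
the supremum being over all convex bodies. Let $\Gamma_n$ be the supremum of $\Gamma(\mu)$ over all isotropic log-concave probability measures on $\mathbb{R}^n$.

\medskip

\noindent {\bf \S 1.1. Main results.}
The main theorem of Brazitikos, Giannopoulos, Hmadi and Tziotziou \cite[Theorem~1.1]{BGHT} states that $\Gamma_n\ls Cn^{3/2}$ for an absolute constant $C$. The correct order, $\Gamma_n\ls Cn$, was later obtained by Eskenazis, Giannopoulos and Tziotziou \cite[Theorem~1.2]{EGT}. Both estimates are contained in the following statement.

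\begin{theorem}\label{th:main}
Let $n\gr1$ and let $\mu$ be an isotropic log-concave probability measure on $\mathbb{R}^n$. For every convex body $A\subset\mathbb{R}^n$ and every $\epsilon>0$,
$$\mu\big((A+\epsilon B_2^n)\setminus A\big)\ls 2n\epsilon.$$
In particular, $\Gamma(\mu)\ls 2n$.
\end{theorem}

The product of one-sided exponential distributions then shows that
$$n\ls\Gamma_n\ls 2n,$$
with equality on the right when $n=1$ (see \S 5.2). For even measures the same argument gives a smaller constant, which was obtained in \cite[Theorem~5.7]{BGHT} for the subclass of unconditional measures.

\begin{theorem}\label{th:even}
If $\mu$ is an even isotropic log-concave probability measure on $\mathbb{R}^n$, then $\Gamma(\mu)\ls\sqrt2\,n$.
\end{theorem}

\medskip

\noindent {\bf \S 1.2. Elements of the proof.}
Put $K=A+\epsilon B_2^n$ and let $b$ be the barycenter of the restriction of $\mu$ to $K$. We use two properties of this point. First, a slab of width $t$ has measure at most $t$, and this keeps $b$ at distance at least $\mu(K)/2$ from every supporting hyperplane of $K$. Second, by log-concavity, shrinking $K$ towards $b$ by the factor $1-\delta$ preserves at least the fraction $(1-\delta)^n$ of its measure. For $\delta=2\epsilon/\mu(K)$, the first property says that the shrunken body lies in $A$, and the second says that the measure lost is at most $n\delta\mu(K)=2n\epsilon$.

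The argument does not involve level sets of the density, surface integrals, the co-area formula or approximation by smooth densities.

\medskip

\noindent {\bf \S 1.3. Background and related work.}
For the standard Gaussian measure, $\Gamma(\mu)$ has order $n^{1/4}$; the upper bound is due to Ball \cite{Ball} and the lower bound to Nazarov \cite{Nazarov}. Livshyts treated rotationally invariant log-concave measures in \cite{Livshyts-2014} and proved $\Gamma_n\ls Cn^2$ in \cite{Livshyts-2021}.

The argument closest to ours is that of \cite{BGHT}, from which we take the plan of combining a homothety with the bound for the measure of slabs. There the center of the homothety is the center $x_A$ of a largest ball contained in $A$. If $r_A$ is the radius of this ball, then \cite[Remark~4.5]{BGHT} gives
$$\mu^+(\partial A)\ls\frac{\mu(A)}{r_A}\left(n+\frac1{\mu(A)}\int_A\ln\frac{f(x)}{f(x_A)}\,d\mu(x)\right),$$
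where $f$ is the density of $\mu$. In that paper the first factor is estimated by Steinhagen's theorem on width and inradius, at the cost of a factor $\sqrt n$. The logarithmic term is controlled by splitting $\partial A$ along a super-level set of $f$, which calls for estimates on the measure and the inradius of such sets. What is new here is the choice of center. At the barycenter, Lemma~\ref{lem:depth} replaces Steinhagen's theorem with no loss in the dimension, and the logarithmic term is non-positive by Jensen's inequality. This use of Jensen's inequality is familiar from the proof of Fradelizi's estimate $\|f\|_\infty\ls e^nf(0)$ for centered log-concave densities (see \cite{Fradelizi} and \cite[Section~2.2]{BGVV}), and Lemma~\ref{lem:shrink} is a variant of it. Likewise, the computation in Lemma~\ref{lem:depth} is the standard lower bound for a moment of a bounded density, as in \cite{Hensley}.

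The linear bound of \cite{EGT} is reached by a different route. The perimeter is dominated by the integral of the surface areas of the sets $\{f\gr t\}$. A generalized co-area formula identifies this integral with $\int|\nabla f|$ plus a boundary term. The sum is then bounded by extending the inequality $\int|\nabla f|\ls Cn$ of Eldan and Klartag \cite[Lemma~11]{EK}, of which \cite{EGT} also gives a new proof. That inequality has other applications; we neither use it nor reprove it.

\section{Notation and preliminaries}\label{section:2}

The standard inner product of $\mathbb{R}^n$ is written $\langle\cdot,\cdot\rangle$, and $S^{n-1}$ is the unit sphere.

\medskip

\noindent {\bf \S 2.1. Convex bodies.}
Convex bodies are compact, convex and have nonempty interior. The support function $h_K(\xi)=\max_{x\in K}\langle x,\xi\rangle$ is additive with respect to Minkowski sums. Two convex bodies satisfy $K\subseteq L$ if and only if $h_K\ls h_L$ on $S^{n-1}$.

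\medskip

\noindent {\bf \S 2.2. Log-concave probability measures.}
We call a probability measure $\mu$ on $\mathbb{R}^n$ log-concave if it has a density $f:\mathbb{R}^n\to[0,\infty)$ such that
$$f((1-\delta)x+\delta y)\gr f(x)^{1-\delta}f(y)^{\delta}\qquad(x,y\in\mathbb{R}^n,\ 0<\delta<1).$$
It is isotropic if it has mean zero and identity covariance matrix.

For $\xi\in S^{n-1}$, let $g_\xi$ be the density of $\langle\cdot,\xi\rangle$ under $\mu$. It is log-concave by Pr\'ekopa's theorem on marginals \cite{Prekopa}, and it has variance $1$ if $\mu$ is isotropic. Every log-concave probability density on $\mathbb{R}$ with variance $1$ is bounded by $1$ (see \cite[Proposition~2.1]{BC}), and by $1/\sqrt2$ if it is even \cite{Hensley}. Thus, for isotropic log-concave $\mu$ and all $\xi\in S^{n-1}$,
\begin{equation}\label{eq:marginal}
\|g_\xi\|_\infty\ls1,\qquad\text{and}\qquad \|g_\xi\|_\infty\ls 1/\sqrt2\quad\text{if $\mu$ is even}.
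\end{equation}

\begin{note*}
The bounds \eqref{eq:marginal} are also quoted in \cite{BGHT}. For completeness we recall how they follow from a standard comparison with exponential laws. Let $X$ have a log-concave density $g$ and variance $1$. Fix $a$ in the interior $J$ of $\{g>0\}$, and put $p=\mathbb{P}(X>a)$ and $q=1-p$. On $J$ define
$$\varphi(t)=-p\ln\frac{\mathbb{P}(X>t)}{p}\quad(t\gr a),\qquad \varphi(t)=q\ln\frac{\mathbb{P}(X<t)}{q}\quad(t\ls a).$$
Both tails of $X$ are log-concave by Pr\'ekopa's theorem, so $\varphi$ is convex to the right of $a$ and concave to its left. Hence $\varphi'\gr\varphi'(a)=g(a)$. Given $X>a$, the variable $\varphi(X)/p$ is standard exponential, and given $X<a$, so is $-\varphi(X)/q$. If $X'$ is an independent copy of $X$, then
$$g(a)^2\ls\tfrac12\mathbb{E}\big(\varphi(X)-\varphi(X')\big)^2=\Var\varphi(X)=2(p^3+q^3)-(p^2-q^2)^2=1-2pq\ls 1.$$
An even $g$ attains its maximum at $a=0$, where $1-2pq=1/2$.
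\end{note*}

\section{The barycenter of a convex body with respect to a measure}\label{section:3}

In this section $\mu$ is a log-concave probability measure on $\mathbb{R}^n$ with density $f$, and $K$ is a convex body with $\mu(K)>0$. We set
$$m=\mu(K),\qquad b=\frac1m\int_Kx\,d\mu(x),$$
so that
\begin{equation}\label{eq:bar}
\int_K(x-b)\,d\mu(x)=0.
\end{equation}
The first lemma shows that $b$ lies deep inside $K$.

\begin{lemma}\label{lem:depth}
If $\xi\in S^{n-1}$ and $\|g_\xi\|_\infty\ls M$, then
$$h_K(\xi)-\langle b,\xi\rangle\gr\frac{m}{2M}.$$
\end{lemma}

\begin{proof}
The affine function $u(x)=h_K(\xi)-\langle x,\xi\rangle$ is non-negative on $K$, and the slab $\{0\ls u\ls t\}$ has measure at most $Mt$. By \eqref{eq:bar},
\[m\,u(b)=\int_Ku\,d\mu=\int_0^\infty\mu(K\cap\{u>t\})\,dt\gr\int_0^{m/M}(m-Mt)\,dt=\frac{m^2}{2M}.\qedhere\]
\end{proof}

The second lemma shows that, when $K$ is shrunk towards $b$, it keeps at least as large a fraction of its measure as of its volume.

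\begin{lemma}\label{lem:shrink}
For every $\delta\in(0,1)$,
$$\mu\big((1-\delta)K+\delta b\big)\gr(1-\delta)^nm.$$
\end{lemma}

\begin{proof}
The point $b$ is interior to the convex set $\{f>0\}$. Otherwise some $\xi\in S^{n-1}$ would satisfy $\langle x-b,\xi\rangle\gr0$ on this set, with strict inequality $\mu$-almost everywhere, contrary to \eqref{eq:bar}. The concave function $\ln f$ therefore has a supporting affine function at $b$: there is $v\in\mathbb{R}^n$ with $f(x)\ls f(b)e^{\langle v,x-b\rangle}$ for all $x$. Hence
$$f((1-\delta)x+\delta b)\gr f(x)^{1-\delta}f(b)^\delta\gr f(x)e^{-\delta\langle v,x-b\rangle}\gr f(x)\big(1-\delta\langle v,x-b\rangle\big).$$
By \eqref{eq:bar}, the right-hand side has integral $m$ over $K$. A change of variables now gives
\[\mu\big((1-\delta)K+\delta b\big)=(1-\delta)^n\int_Kf((1-\delta)x+\delta b)\,dx\gr(1-\delta)^nm.\qedhere\]
\end{proof}

\section{Upper bound for the perimeter}\label{section:4}

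We combine the two lemmas in a form that does not require isotropy.

\begin{theorem}\label{th:general}
Let $\mu$ be a log-concave probability measure on $\mathbb{R}^n$ such that $\|g_\xi\|_\infty\ls M$ for all $\xi\in S^{n-1}$. For every convex body $A\subset\mathbb{R}^n$ and every $\epsilon>0$,
$$\mu\big((A+\epsilon B_2^n)\setminus A\big)\ls 2nM\epsilon.$$
\end{theorem}

\begin{proof}
Let $K=A+\epsilon B_2^n$ and $m=\mu(K)$. If $m\ls2M\epsilon$ there is nothing to prove. Otherwise, let $b$ be as in Section~\ref{section:3} and put $\delta=2M\epsilon/m\in(0,1)$. By Lemma~\ref{lem:depth}, for every $\xi\in S^{n-1}$,
$$h_{(1-\delta)K+\delta b}(\xi)=h_K(\xi)-\delta\big(h_K(\xi)-\langle b,\xi\rangle\big)\ls h_K(\xi)-\epsilon=h_A(\xi).$$
Thus $(1-\delta)K+\delta b\subseteq A$, and Lemma~\ref{lem:shrink} gives $\mu(A)\gr(1-\delta)^nm\gr(1-n\delta)m$. Consequently,
\[\mu(K\setminus A)=m-\mu(A)\ls n\delta m=2nM\epsilon.\qedhere\]
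\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:main}$]
By \eqref{eq:marginal}, Theorem~\ref{th:general} applies with $M=1$. Dividing by $\epsilon$ and letting $\epsilon\to0^+$, we get $\mu^+(\partial A)\ls 2n$ for every convex body $A$.
\end{proof}

\section{Even measures and examples}\label{section:5}

\noindent {\bf \S 5.1. Even measures.}
If the isotropic log-concave measure $\mu$ is even, then \eqref{eq:marginal} allows us to take $M=1/\sqrt2$ in Theorem~\ref{th:general}. This proves Theorem~\ref{th:even}. No symmetry is required of the body $A$.

\medskip

\noindent {\bf \S 5.2. Products of exponentials.}
Let $\mu$ have density $e^{-(x_1+\cdots+x_n)}$ on $[0,\infty)^n$. It is a translate of an isotropic log-concave measure, and translations do not change $\Gamma(\mu)$. For $0<s<t$ the density is continuous near the cube $A=[s,t]^n$, and integrating it over the $2n$ facets gives
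$$\mu^+(\partial A)=n\,(e^{-s}+e^{-t})(e^{-s}-e^{-t})^{n-1}.$$
Letting $s\to0$ and $t\to\infty$ shows that $\Gamma_n\gr n$. Hence the bound $2n$ is within a factor $2$ of the truth in every dimension. For $n=1$, letting $s,t\to0$ recovers the value $\Gamma_1=2$ from \cite[Theorem~5.9]{BGHT}. So $2$ is the smallest constant $C$ for which $\Gamma_n\ls Cn$ holds for all $n\gr1$. We do not claim that $2n$ is optimal when $n\gr2$.

\footnotesize
\bigskip

\noindent {\bf Keywords:} Maximal perimeter; Log-concave measures; Isotropic position; Barycenter.

\smallskip

\noindent {\bf 2020 MSC:} Primary 52A38; Secondary 52A40, 60D05.

\end{document}
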